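# Short-Packet Transmission with Noisy Stop Feedback in the Absence of a New-Packet Flag

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known nonasymptotic bounds for variable-length codes with noisy stop feedback assume that an error-free flag tells the receiver when a new packet begins. We remove this assumption for a full-buffer transmitter that stops at the first detected acknowledgment (ACK) and shares a round counter and common randomness with the receiver. We give an achievability bound for arbitrary block-memoryless channels that spends no channel uses on a flag. We also give a converse: with bounded channel divergences, a loose deadline, and rare false ACKs, a lost ACK costs order $\log(1/\epsilon)$ rounds at error probability $\epsilon$, against one round with the flag.

For finite-input channels with symmetric divergences and square-integrable log-likelihood ratios, we find the exact price of the missing flag as $\epsilon\to0$. This result assumes a fixed round length, a fixed ACK-loss probability $p$, rare false ACKs, a loose deadline, and a growing payload of $o(\log(1/\epsilon))$ bits. On the binary-input Gaussian channel, the minimum service time is multiplied by $2/\sqrt{1-p}-1$ if $p\le 3/4$, and by $1+1/(2(1-p))$ otherwise.

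## I. Introduction

A variable-length stop-feedback (VLSF) scheme, such as hybrid automatic repeat request, keeps sending redundancy for a packet until an ACK is detected. If the feedback link is noisy, a receiver that has just sent an ACK cannot tell whether the next round continues the old packet or starts a new one. Repeating the ACK is right in the first case and destroys a packet in the second.

Östman, Devassy, Durisi, and Ström [1] extended the VLSF achievability bound of [2] to noisy feedback. They resolve the ambiguity by assuming that each round carries a new-packet flag that is never received in error. They suggest protecting it with a repetition code, and leave the extension of their bound to an unreliable flag open [1, Sec. V]. The assumption matters for ultra-reliable short packets. At the main operating point of [1], a repetition flag that is as reliable as the packet would occupy 19 of the 41 forward symbols in every round.

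This paper asks how much of the performance promised in [1] survives without the error-free flag.

*Contributions:* We consider a stream of packets, so that the effect of one error on later packets is counted.

- Theorem 1 extends [1, Thm. 1] to a receiver without a flag, for any block-memoryless channel. The receiver repeats an ACK only after it has recognized the continuation of the codeword that it has already decoded.
- Theorem 2 is a nonasymptotic converse for channels with bounded divergences and any payload. If the deadline is loose and false ACKs are rare, every code must spend order $\log(1/\epsilon)$ rounds on this recognition.
- Theorem 3 gives the minimum service time as a single-letter formula, in the high-reliability, small-payload regime described in the abstract. The scheme that attains it biases the beginning of every codeword away from an idle symbol. On the binary-input additive white Gaussian noise (bi-AWGN) channel at 0 dB, the formula shows that no flag-free code attains the bound of [1] in this regime once $p\ge3/4$.

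Both converses let the encoder embed a flag of its own in the codewords. They therefore cover the repetition flag suggested in [1].

*Prior Art:* The closest recent work is by Östman [3], who gives a finite-blocklength converse and sharper achievability bounds for the model of [1]. That work treats unknown burst timing within a round, but still assumes that the receiver recognizes a new packet.

Draper and Sahai [4] study error exponents with noisy feedback and maintain synchronization by coding over the feedback link. Related schemes for erasure channels appear in [5]. Niesen and Tchamkerten [6] study how the transmitter can track the receiver's stopping time. Our problem is the reverse one. The flag itself goes back to the alternating-bit protocol [7].

Several of our tools are classical. Threshold decoding is taken from [2], and the search over starting times from asynchronous communication [8]. The likelihood-ratio acceptance rule is in the spirit of Forney [9]. Theorem 3 also uses the change-of-measure method of sequential testing [10] and the Plotkin averaging of zero-rate converses [11]. To our knowledge, the reduction of the packet stream to a test with one additional, differently weighted hypothesis is new, as are the three theorems.

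*Notation:* Logarithms are natural, $\lambda=\log(1/\epsilon)$, and $D(\cdot\|\cdot)$ is relative entropy. The symbols $\mathrm s$ (stop, or ACK) and $\mathrm c$ (continue) are the two feedback messages.

## II. System Model

In round $t=1,2,\dots$, the transmitter sends a segment $\mathbf X_t$ of $n$ symbols from a set $\mathcal A$. The channel is block-memoryless and stationary, and the input $\mathbf x$ gives an output $\mathbf Y_t$ with law $P_{\mathbf x}$. We write
$$d(\mathbf x,\mathbf x')=D(P_{\mathbf x}\|P_{\mathbf x'}).$$

The receiver then sends $F_t\in\{\mathrm s,\mathrm c\}$ over a memoryless binary channel. An ACK is lost ($\mathrm s\to\mathrm c$) with probability $p<1$. A false ACK ($\mathrm c\to\mathrm s$) occurs with probability $q<1$. We realize these events through two independent coins per round, a *loss coin* and a *false-ACK coin*, and we put
$$r=\frac{p}{1-p}.$$

The messages $W_1,W_2,\dots$ are independent and uniform on $\{1,\dots,M\}$. Packet $k$ starts in round $S_k$, with $S_1=1$. It leaves at the first detected ACK or after $L$ rounds, whichever comes first. Its service time is $T_k$, and $S_{k+1}=S_k+T_k$. This is the transmitter of [1], where $p$, $q$, and $L$ are called $p_{\rm sc}$, $p_{\rm cs}$, and $\ell_{\rm m}$.

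### A. Definition of a Flag-Free Code

**Definition 1.** An $(\ell_{\rm a},M,\epsilon,L)$ *flag-free code* consists of:

- A random variable $U$, known at both ends and independent of the messages and the noise.
- An encoder that assigns to packet $k$ a codeword of $L$ segments, as a function of $U$, $W_1,\dots,W_k$, and $S_1,\dots,S_k$.
- A receiver that, from $(U,\mathbf Y_1,\dots,\mathbf Y_t)$, chooses $F_t$ and may declare a pair (starting round, message).

Packet $k$ is *delivered* if exactly one declaration is made during its service and that declaration is $(S_k,W_k)$. Otherwise it is *lost*. We require
$$\limsup_{K\to\infty}\frac1K\sum_{k\le K}\mathbb E[T_k]\le \ell_{\rm a},\qquad \limsup_{K\to\infty}\frac1K\sum_{k\le K}\mathbb P[\text{packet }k\text{ is lost}]\le\epsilon .$$

Duplicates and spurious declarations thus count as errors. The receiver identifies a packet by its starting round and is not asked to count the lost ones. The words "per packet" always refer to long-run averages of the above kind.

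A *flagged* code is defined in the same way, except that the receiver is told in each round whether that round starts a packet.

The *idle time* $J_k$ is the number of rounds of packet $k$ that follow the first ACK sent during its service. It is zero if no ACK is sent. We denote its mean per packet by $\ell_{\rm idle}$. A flagged receiver can repeat its ACK in every round, and so attains $\ell_{\rm idle}\le r$.

## III. Main Results

Let $\mathbf X\sim P_{\mathbf X}$ produce the output $\mathbf Y$, and let $\tilde{\mathbf X}\sim P_{\mathbf X}$ be independent of both. A *score* is a function $\jmath$ such that
$$\mathbb E[\jmath(\mathbf X,\mathbf Y)]>0,\qquad \mathbb E\big[e^{\jmath(\tilde{\mathbf X},\mathbf Y)}\big]\le1.$$
The information density is a score. So is the mismatched metric of [1], whenever its mean is positive.

Let $Z_\nu$ and $\tilde Z_\nu$ be random walks with increments distributed as $\jmath(\mathbf X,\mathbf Y)$ and $\jmath(\tilde{\mathbf X},\mathbf Y)$, respectively. For $a>0$, put $\tau(a)=\min\{\nu:Z_\nu\ge a\}$ and
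$$\begin{aligned}
\phi(a)&=\mathbb P\Big[\max_{\nu\le L}\tilde Z_\nu\ge a\Big]\le e^{-a},\\
\mu(a)&=q\sum_{\nu=1}^{L-1}(1-q)^{\nu-1}\mathbb P[\tau(a)>\nu]+(1-q)^{L-1}\mathbb P[\tau(a)>L],\\
g(a)&=\sum_{\nu=1}^{L-1}\mathbb E\big[e^{Z_\nu-a}\mathbb 1\{\tau(a)>\nu\}\big]\le L .
\end{aligned}$$

**Theorem 1.** Fix $\gamma_0>0$ and $0<\gamma_1\le\gamma_2$. Let $\theta_1,\theta_2,\dots$ be copies of $\tau(\gamma_0)$, and let $\mathbb P[G=i]=(1-p)p^i$ for $i\ge0$, all independent of each other and of the walk $Z$. For $j=1,2$, define
$$\Theta_j=\tau(\gamma_j)+\theta_1+\dots+\theta_G,\qquad m_j=\mathbb E[\min\{\Theta_j,L\}].$$
Put
$$f=\frac{M\phi(\gamma_1)+\phi(\gamma_0)+q\max_{j=0,1,2}g(\gamma_j)}{1-p}+LM\phi(\gamma_2),\qquad \beta=\mathbb P[\Theta_2>L]+qL+f .$$
Then there is a flag-free code with
$$\ell_{\rm a}\le m_1+\beta(m_2-m_1)+Lf,\tag{1}$$
$$\epsilon\le\mu(\gamma_1)+\beta\big(\mu(\gamma_2)-\mu(\gamma_1)\big)+f,\tag{2}$$
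$$\ell_{\rm idle}\le r\,\mathbb E[\tau(\gamma_0)]+Lf.\tag{3}$$

*Proof:* See Appendix A.

With the flag, [1, Thm. 1] implies
$$\ell_{\rm a}\le\mathbb E[\min\{\tau(\gamma_1)+G,L\}],\qquad \epsilon\le\mu(\gamma_1)+(M-1)\phi(\gamma_1).$$
There are two main differences. The undetected-error term grows by a factor of about $1/(1-p)$, and each lost ACK costs $\tau(\gamma_0)$ rounds instead of one. Hence, little is lost when $p$ is small or when one round usually supplies $\gamma_0$ nats of score.

**Corollary 1.** Let $\jmath(\mathbf X,\mathbf Y)$ have mean $I$ and finite variance $V$. Put
$$\gamma_0=\log\frac8{(1-p)\epsilon},\qquad \gamma_1=\gamma_0+\log(LM).$$
If $qL\le(1-p)\epsilon/8$ and $\mathbb P[\tau(\gamma_1)>L]\le\epsilon/4$, there is a flag-free code with error probability at most $\epsilon$ and
$$\ell_{\rm a}\le\frac{\gamma_1+r\gamma_0}{I}+\frac{1+V/I^2}{1-p}+L\epsilon,\qquad \ell_{\rm idle}\le r\Big(\frac{\gamma_0}I+1+\frac V{I^2}\Big)+L\epsilon .$$

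*Proof:* Take $\gamma_2=\gamma_1$. Then $f\le\epsilon/2$ and $\mu(\gamma_1)\le\epsilon/2$. Now apply Lorden's inequality [12] in the form
$$\mathbb E[\tau(a)]\le a/I+1+V/I^2 .\tag{4}$$
∎

The idle time in Corollary 1 grows as $r\lambda$. The next result shows that this growth is not caused by threshold decoding.

**Theorem 2.** Let $d_{\max}=\sup d(\mathbf x,\mathbf x')<\infty$. Consider any $(\ell_{\rm a},M,\epsilon,L)$ flag-free code and any integer $1\le H<L$. Put
$$\eta=1-\frac{\ell_{\rm a}}{L-H}-q\ell_{\rm a},\qquad \xi=(1-q)^H,\qquad \Lambda=\log\frac{\eta\,\xi\,(1-p)}{\epsilon}.$$
If $\eta>0$ and $\Lambda>0$, then
$$\ell_{\rm idle}\ \ge\ \eta\,\xi\,r\,\frac{(1-1/M)\Lambda-\log2}{d_{\max}+\Lambda/H}.\tag{5}$$

*Proof:* See Appendix B.

Let $\epsilon\to0$ with the channel and $p$ fixed. Suppose that $L/(\ell_{\rm a}+\lambda)\to\infty$ and $q(\ell_{\rm a}+\lambda)\to0$. Choosing $\lambda\ll H\ll\min\{L,1/q\}$ in (5) gives
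$$\ell_{\rm idle}\ge\big(1-1/M-o(1)\big)\,r\lambda/d_{\max},$$
whatever the payload.

An encoder can shorten the idle time by making new packets easier to recognize, but this slows down their decoding. Our last theorem resolves this trade-off. For a distribution $P$ on a finite set $\mathcal A$, define
$$A(P)=\sum_{\mathbf x,\mathbf x'}P(\mathbf x)P(\mathbf x')d(\mathbf x,\mathbf x'),\qquad B(P)=\max_{\mathbf x}\sum_{\mathbf x'}P(\mathbf x')d(\mathbf x,\mathbf x'),$$
and let $A^\star=\max_PA(P)$. Note that $B(P)\ge A(P)$.

**Theorem 3.** Fix $p$ and a channel with finite $\mathcal A$. Assume that $d$ is finite, symmetric, and not identically zero, and that $\log(dP_{\mathbf x}/dP_{\mathbf x'})$ has finite variance under $P_{\mathbf x}$ for all $\mathbf x,\mathbf x'$. Let $\epsilon\to0$ with
$$M\to\infty,\qquad \log M=o(\lambda),\qquad L/\lambda\to\infty,\qquad q\le\epsilon/\lambda^3 .\tag{6}$$
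Then the infimum of $\ell_{\rm a}/\lambda$ over flagged codes tends to $1/A^\star$. The infimum over flag-free codes tends to
$$\kappa=\frac1{A^\star}+\min_P\frac{1+r-A(P)/A^\star}{B(P)} .\tag{7}$$

*Proof:* See Appendix C for the converse and Appendix D for achievability.

Thus ACK losses do not affect the leading term when the flag is available, whereas every $p>0$ increases it when the flag is missing. The price of the missing flag is the factor $A^\star\kappa$.

## IV. Examples and Numerical Results

### A. The bi-AWGN Scenario

Let the inputs be $\pm\sqrt\rho$ and the noise have unit variance. Then $d$ is $2\rho$ times the Hamming distance. If coordinate $j$ has mean $\pm b_j\sqrt\rho$ under $P$, with $b_j\in[0,1]$, then
$$A(P)=\rho\sum_j(1-b_j^2),\qquad B(P)=\rho\sum_j(1+b_j),\qquad A^\star=n\rho.$$
By convexity, equal biases are optimal in (7). Therefore,
$$A^\star\kappa=1+\min_{0\le b\le1}\frac{r+b^2}{1+b}=\begin{cases}\dfrac2{\sqrt{1-p}}-1,&p\le3/4,\\[2mm] 1+\dfrac1{2(1-p)},&p\ge3/4.\end{cases}\tag{8}$$
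The minimizer is $b=\min\{1,(1-p)^{-1/2}-1\}$. A dedicated preamble ($b=1$) is therefore the minimizer only for $p\ge3/4$, and unbiased codewords ($b=0$) only for $p=0$. The same calculation gives (8) for every binary-input symmetric memoryless channel that satisfies the assumptions of Theorem 3.

At $\rho=1$, the mutual information per symbol exceeds $0.336$ nats. In the regime (6), the bound of [1] then yields a service time below $(2.98+o(1))\lambda$ forward symbols. By (8), every flag-free code needs at least $(3-o(1))\lambda$ forward symbols when $p\ge3/4$.

The condition on $L$ in (6) cannot be dropped. A fixed-length Gilbert–Varshamov code needs only $(4+o(1))\lambda/\rho$ symbols and no feedback, and this beats (8) when $p>5/6$.

Finally, consider the operating point of [1]: $\rho=1$, 30 information bits, $\epsilon=10^{-5}$, $n=41$, 50 channel uses per round, $L=8$, and $p=0.088$. The flagged service time reported there is 141 channel uses. A repetition flag with both error probabilities below $10^{-5}$ needs more than $Q^{-1}(10^{-5})^2\approx18.2$ symbols per round, where $Q$ is the Gaussian tail function.

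In Theorem 1, take instead $\gamma_0=\log10^7$ and $\gamma_2=39$. The terms of $f$ that contain $\phi(\gamma_0)$ and $\phi(\gamma_2)$ total less than $2.1\times10^{-7}$. The information density has variance below $0.33$ per symbol, so (4) gives $\mathbb E[\tau(\gamma_0)]<2.25$. Waiting to repeat ACKs thus adds at most $50\,r\cdot1.25<6.1$ channel uses per packet to the leading term $m_1$. We have not evaluated the remaining terms of (1) and (2), or reoptimized the parameters.

### B. The Rayleigh Fading Scenario

Let the fading be independent across rounds and unknown at both ends, so that $P_{\mathbf x}=\mathcal{CN}(\mathbf 0,\mathbf I+\mathbf x\mathbf x^{\mathsf H})$. Let $\mathcal A\subset\mathbb C^n$, $n\ge2$, be a finite set of vectors of energy $\mathcal E$ that contains an orthogonal basis. The QPSK vectors qualify when $n$ is a power of two. Then
$$d(\mathbf x,\mathbf x')=\frac{\mathcal E^2-|\mathbf x^{\mathsf H}\mathbf x'|^2}{1+\mathcal E}.$$

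Let $\Sigma=\mathbb E[\mathbf X\mathbf X^{\mathsf H}]/\mathcal E$, and write its smallest eigenvalue as $(1-(n-1)b)/n$. Since $\operatorname{tr}\Sigma=1$, we have $\operatorname{tr}\Sigma^2\ge(1+(n-1)b^2)/n$. Hence,
$$A(P)\le A^\star(1-b^2),\qquad B(P)\le A^\star(1+b),\qquad A^\star=\frac{n-1}{n}\,\frac{\mathcal E^2}{1+\mathcal E}.$$
Both bounds are attained by a distribution on the basis that gives one vector probability $(1-(n-1)b)/n$ and is uniform on the others. The price of the missing flag is therefore the minimum in (8), restricted to $0\le b\le1/(n-1)$.

## V. Conclusion

The error-free flag assumed in [1] can be removed without reserving symbols for it. The receiver must then wait before it repeats an ACK, and for small payloads and loose deadlines we have determined exactly what this costs.

Our converses concern the stopping rule of [1]. They do not cover a transmitter that combines or ignores feedback across rounds. For payloads comparable to $\log(1/\epsilon)$ or larger, we have only the bounds of Theorems 1 and 2, whose constants differ. The exact price under a tight deadline also remains open.

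## Appendix A: Proof of Theorem 1

*The code.* For every round $t$ and message $w$, draw a *word* $(t,w)$ of $L$ independent segments with law $P_{\mathbf X}$, assigned to rounds $t,\dots,t+L-1$. These words form $U$. While packet $k$ is in service, the word $(S_k,W_k)$ is *on air*.

A *test* accumulates the score of one word, from a given first round until the word ends. It *fires* when this sum first reaches its threshold. The receiver proceeds as follows in round $t$.

1. It opens a *search test* for each word $(t,w)$. The threshold is $\gamma_1$ if $t=1$ or $F_{t-1}=\mathrm s$, and $\gamma_2$ otherwise.
2. If no open test fires, it sends $\mathrm c$.
3. Otherwise, it selects one firing test, sends $\mathrm s$, and closes all tests. If the selected test is a search test, it declares its word. In either case, it opens an *echo test* for that word, with first round $t+1$ and threshold $\gamma_0$.

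Condition on all messages and on everything that was used before round $t$. This determines the word on air and the open tests, while the segments assigned to round $t$ are still independent with law $P_{\mathbf X}$. The next increment of a test is thus distributed as $\jmath(\mathbf X,\mathbf Y)$ if its word is on air, and as $\jmath(\tilde{\mathbf X},\mathbf Y)$ otherwise.

*False firings.* A firing is *false* if the word of the test is not on air. Consider a test with threshold $a$.

If its word is off air in the first round of the test, it stays off air. The test then fires with probability at most $\phi(a)$.

Suppose instead that its word is on air in that round. Every transmitted ACK closes the test, and the deadline ends it. A false firing therefore requires a false ACK after some number $\nu<L$ of rounds without firing. From then on, the exponential of the score is a nonnegative supermartingale. By the maximal inequality, the test later fires with probability at most $e^{Z_\nu-a}$. Summing over $\nu$ bounds its false-firing probability by $q\,g(a)$.

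Each ACK ends the packet with probability at least $1-p$. So, per packet, at most $1/(1-p)$ ACKs are sent and at most $r$ are lost. Hence, per packet, the receiver opens at most

- $M/(1-p)$ search tests with threshold $\gamma_1$;
- $LM$ search tests with threshold $\gamma_2$;
- $1/(1-p)$ echo tests.

Among all of these, at most $1+r=1/(1-p)$ start on air. The mean number of false firings per packet is therefore at most $f$.

*One packet.* Say that a packet has class $j\in\{1,2\}$ if the search test of its word has threshold $\gamma_j$. The class is determined before the packet starts. Extend the score increments of its word to an infinite i.i.d. sequence. From this sequence, define $\tau(\gamma_j)$ and the successive times $\theta_1,\theta_2,\dots$ needed to gain a further $\gamma_0$. Let $G$ count the initial losses shown by the loss coins at times $\tau(\gamma_j),\ \tau(\gamma_j)+\theta_1,\dots$. These variables have the joint law stated in the theorem.

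Suppose that no false firing occurs during the packet. While the packet is in service, the receiver then sends ACKs exactly at the times just listed, and declares only at the first of them. It follows that:

- $T_k\le\min\{\Theta_j,L\}$ and $J_k\le\theta_1+\dots+\theta_G$.
- The packet is delivered unless $\tau(\gamma_j)>L$ or a false-ACK coin comes up before round $\tau(\gamma_j)$. This event has probability $\mu(\gamma_j)$.
- The next packet has class 1 unless $\Theta_j>L$ or a false ACK occurs.

The last statement shows that the mean fraction of class-2 packets is at most $\beta$. We have $m_2\ge m_1$ and $\mu(\gamma_2)\ge\mu(\gamma_1)$. Charging $L$ rounds and one loss to each packet with a false firing gives (1)–(3). ∎

## Appendix B: Proof of Theorem 2

*Reduction to a single test.* Call round $t$ an *attempt* if $F_t=\mathrm s$ and the packet in service has used at most $L-H$ rounds, including round $t$. Condition on $U$, the messages up to the current one, and everything observed up to the choice of $F_t$. This fixes $M+1$ sequences of $H$ segments:

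- $\mathbf x_0$, the continuation of the current codeword;
- $\mathbf x_w$ for $1\le w\le M$, the beginning of the next codeword if it starts in round $t+1$ and carries message $w$.

Let $\mathbb P_h$ be the output law for the input $\mathbf x_h$, and $\mathbb E_h$ the corresponding expectation.

The receiver does not see whether its ACK arrives, so it applies the same rule to the next outputs in both cases. Let $\sigma$ be the number of rounds until its next ACK, with $\sigma=\infty$ if there is none within $H$ rounds. If it has made exactly one declaration in these $\sigma$ rounds, let $\hat w$ be the declared message. Otherwise, let $\hat w$ be an erasure. Put
$$\bar\sigma=\min\{\sigma,H\},\qquad \bar{\mathbb E}=\frac1M\sum_{w\ge1}\mathbb E_w,\qquad e_w=\mathbb P_w[\sigma\le H,\hat w\ne w],\qquad \bar e=\frac1M\sum_{w\ge1}e_w .$$

With probability $\xi$, no false-ACK coin comes up in the next $H$ rounds. This event is independent of the loss coins, the next message, and the forward noise. On this event there are two cases.

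- The ACK is lost. The next $\bar\sigma$ rounds then follow $\mathbb P_0$ and are idle.
- The ACK arrives. The next $\bar\sigma$ rounds then follow $\mathbb P_w$, with $w$ uniform. The new packet is lost if $\sigma\le H$, $\hat w\ne w$, and the next ACK also arrives.

Different attempts give disjoint stretches of rounds, and arriving ACKs start different packets. Let $N$ be the mean number of attempts in the first $K$ packets. Let $\langle\cdot\rangle$ denote the expected sum of a quantity over these attempts, divided by $N$. We obtain
$$\sum_{k\le K}\mathbb E[J_k]\ge N\xi p\,\langle\mathbb E_0\bar\sigma\rangle,\tag{9}$$
$$\sum_{k\le K+1}\mathbb E[T_k]\ge N\xi(1-p)\,\langle\bar{\mathbb E}\bar\sigma+r\,\mathbb E_0\bar\sigma\rangle,\tag{10}$$
$$\sum_{k\le K+1}\mathbb P[\text{packet }k\text{ is lost}]\ge N\xi(1-p)^2\langle\bar e\rangle.\tag{11}$$

A packet with $T_k\le L-H$ ends with either a successful attempt or a false ACK. Markov's inequality therefore gives, as $K\to\infty$,
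$$(1-p)N\ge K-\sum_{k\le K}\Big(\frac1{L-H}+q\Big)\mathbb E[T_k]\ge K(\eta-o(1)).\tag{12}$$
Combining (11) and (12),
$$\langle\bar e\rangle\le e^{-\Lambda}(1+o(1)).\tag{13}$$

*The idle time.* Put $m=\langle\mathbb E_0\bar\sigma\rangle$. By the chain rule, the divergence between $\mathbb P_0$ and $\mathbb P_w$, restricted to the outputs up to $\bar\sigma$, is at most $d_{\max}\mathbb E_0\bar\sigma$.

The event $\{\sigma\le H,\hat w\ne w\}$ is determined by these outputs. Averaged over $w$ and the attempts, its $\mathbb P_w$-probability is $\langle\bar e\rangle$. Its averaged $\mathbb P_0$-probability is at least $1-1/M-m/H$, because $\mathbb P_0[\sigma>H]\le\mathbb E_0\bar\sigma/H$. Data processing, joint convexity of divergence, and (13) give
$$d_{\max}\,m\ge(1-1/M-m/H)(\Lambda-o(1))-\log2 .$$
Solving for $m$ and using (9) and (12) proves (5). ∎

## Appendix C: Converse Part of Theorem 3

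Take $H=\lceil\kappa\lambda\rceil$ and keep the notation of Appendix B.

**Lemma 1.** Fix $0<\delta<1/7$. For all sufficiently large $\lambda$ and $M$, any sequences $\mathbf x_0,\dots,\mathbf x_M$ and any rule $(\sigma,\hat w)$ with $\bar e\le e^{-(1-\delta)\lambda}$ satisfy
$$\bar{\mathbb E}\bar\sigma+r\,\mathbb E_0\bar\sigma\ge(1-7\delta)\kappa\lambda .$$

*Proof:* Call $w\ge1$ *good* if
$$e_w\le e^{-(1-2\delta)\lambda}\quad\text{and}\quad\mathbb P_0[\sigma\le H,\hat w=w]\le\delta.$$
The fraction of messages that are not good is at most $e^{-\delta\lambda}+1/(\delta M)=o(1)$. Put $\lambda'=(1-3\delta)\lambda$ and
$$\Delta_{h,w}(t)=\sum_{\nu\le t}d(\mathbf x_{h,\nu},\mathbf x_{w,\nu}).$$

Let $h$ be either $0$ or good, let $w\ne h$ be good, and let $t\le H$. We claim that
$$\Delta_{h,w}(t)\le\lambda'\quad\Longrightarrow\quad\mathbb P_h[\sigma\le t]\le2\delta.\tag{14}$$
Under $\mathbb P_h$, the log-likelihood ratio of $h$ against $w$ after $t$ rounds has mean at most $\lambda'$ and variance $O(\lambda)$. It thus exceeds $\lambda'+\delta\lambda/2$ with probability $o(1)$. A change of measure gives
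$$\mathbb P_h[\sigma\le t,\hat w\ne w]\le o(1)+e^{\lambda'+\delta\lambda/2}e_w=o(1).$$
Moreover, $\mathbb P_h[\sigma\le t,\hat w=w]\le\delta$ by the definition of a good message. This proves (14).

Let $t_h$ be the least $t\le H$ such that $\Delta_{h,w}(t)>\lambda'$ for every good $w\ne h$. Set $t_h=H+1$ if there is no such $t$. By (14),
$$\mathbb E_h\bar\sigma\ge(1-2\delta)(t_h-1).\tag{15}$$

Select the $J=\lceil1/\delta\rceil$ good messages with the smallest $t_w$, and let $u$ be the largest $t_w$ among them. We next show that
$$u+rt_0\ge(1-\delta)\kappa\lambda'.\tag{16}$$
This is immediate if $u=H+1$. Otherwise, let $P_\nu$ be the empirical distribution of the $\nu$th segments of the selected words. Averaging over ordered pairs of these words gives
$$\sum_{\nu\le u}A(P_\nu)\ge(1-1/J)\lambda'\ge(1-\delta)\lambda'.$$
With $v=\min\{t_0,u\}$, we also have
$$\sum_{\nu\le v}B(P_\nu)\ge(1-\delta)\lambda'.$$
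If $v=t_0$, this follows by averaging $\Delta_{0,w}(t_0)$ over the selected words. If $v=u$, it follows from $B\ge A$.

By (7), every $P$ satisfies
$$1+r\ge\frac{A(P)}{A^\star}+\Big(\kappa-\frac1{A^\star}\Big)B(P),\qquad 1\ge\frac{A(P)}{A^\star}.$$
Sum the first inequality over $\nu\le v$ and the second over $v<\nu\le u$. Since $\kappa\ge1/A^\star$, this yields $u+rv\ge(1-\delta)\kappa\lambda'$, and hence (16).

All but $J$ good messages have $t_w\ge u$. The lemma now follows from (15) and (16). ∎

To prove the converse, we may assume that $\ell_{\rm a}\le2\kappa\lambda$. Then (6) gives $\eta\to1$ and $\xi\to1$. By (13) and Markov's inequality, Lemma 1 applies to all but a vanishing fraction of the attempts. Inequalities (10) and (12) give
$$\ell_{\rm a}\ge(1-7\delta-o(1))\kappa\lambda,$$
and $\delta$ is arbitrary.

For flagged codes, let $(\sigma,\hat w)$ be the rule that the receiver uses after an ACK arrives. Then (11) and (12) still hold, and so does (10) without its second term. Lemma 1 with $r=0$, for which $\kappa=1/A^\star$, gives the flagged converse. ∎

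## Appendix D: Achievability Part of Theorem 3

*The code.* Let $P$ attain the minimum in (7), let $\mathbf x^\circ$ attain the maximum in $B(P)$, and let $P^\star$ attain $A^\star$. Fix $\delta>0$ and an integer $N\ge1$. Put $\gamma=(1+\delta)\lambda$ and
$$v=\Big\lceil\frac{(1+2\delta)\lambda}{B(P)}\Big\rceil,\qquad u=v+\Big\lceil\frac{[(1+2\delta)\lambda-vA(P)]^+}{A^\star}\Big\rceil.$$
Since $A(P)\le B(P)$,
$$u+rv=(1+2\delta)\kappa\lambda+O(1).\tag{17}$$

The support of $P^\star$ contains two inputs with different output laws. Hence,
$$b_0=\max_{\mathbf x}\sum_{\mathbf x'}P^\star(\mathbf x')\int\sqrt{dP_{\mathbf x}\,dP_{\mathbf x'}}<1 .$$
Choose $c>0$ with $b_0^c\le e^{-2}$, and put $H=u+Nv+\lceil c\lambda\rceil$.

For each starting round and each message, draw an independent word consisting of, in this order:

1. $v$ independent segments with law $P$;
2. $u-v$ independent segments with law $P^\star$;
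3. $Nv$ copies of the idle segment $\mathbf x^\circ$;
4. $\lceil c\lambda\rceil$ independent segments with law $P^\star$;
5. copies of $\mathbf x^\circ$ up to length $L$.

The receiver works in *epochs*, each of which ends with its only ACK. Its *reference* is the last word that it declared. In each epoch it compares $M+1$ hypotheses: the $M$ words that start with the epoch, and the continuation of the reference. An absent or finished reference is continued by $\mathbf x^\circ$. It stops comparing at the first of the following steps that accepts a hypothesis.

- After $v$ rounds, it accepts the continuation if its log-likelihood exceeds all others by $\gamma$.
- After $u$ rounds, it accepts a new word if its log-likelihood exceeds all others by $\gamma$.
- After $H$ rounds, it accepts a most likely hypothesis.

An accepted new word is declared and becomes the reference. The receiver then sends its ACK at once, with one exception. If the reference has between $1$ and $H-1$ rounds left, the ACK waits until its last round. Every epoch thus lasts at most $2H$ rounds.

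*Error probability.* An epoch is *clean* if it is the first one, follows an ACK that arrived, or follows a clean epoch that did not fail. A clean epoch *fails* if a wrong hypothesis is accepted or a false ACK occurs in it.

By induction, a clean epoch begins either with a new packet or with the reference on air and at least $H$ of its rounds left. In the absence of false ACKs, one of the $M+1$ hypotheses is therefore true throughout the comparison.

At each of the first two steps, a given wrong hypothesis beats the true one by $\gamma$ with probability at most $e^{-\gamma}$. At the third step, every pair of hypotheses contains a new word, whose fourth part is independent of the other hypothesis. The Bhattacharyya bound then gives a pairwise error probability of at most $b_0^{c\lambda}\le\epsilon^2$. So a clean epoch fails with probability at most
$$\zeta=(M+1)e^{-\gamma}+M\epsilon^2+2Hq .$$

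There are at most $1/(1-p)$ epochs per packet. The ACK that ends any epoch arrives with probability $1-p$. Hence, a failed epoch and the unclean epochs after it occupy at most $2H/(1-p)$ rounds on average. A packet that meets none of these rounds is delivered. The error probability is thus at most $2H\zeta/(1-p)^2$, which is $o(\epsilon)$ by (6).

*Service time.* Consider a clean epoch in which the first $v$ segments of the continuation equal $\mathbf x^\circ$. The mean log-likelihood ratios are as follows.

- If the continuation is true, its mean advantage over each new word after $v$ rounds is $vB(P)\ge(1+2\delta)\lambda$.
- If a new word is true, its mean advantage over each other new word after $u$ rounds is $vA(P)+(u-v)A^\star\ge(1+2\delta)\lambda$.
- If a new word is true, its mean advantage over the continuation in the first $v$ rounds is $vB(P)$, by the symmetry of $d$.

Each increment $Z$ of these ratios satisfies $\mathbb E[e^{-sZ}]\le1$ for $0\le s\le1$. This lets us discard rounds $v+1,\dots,u$ in the third case. A Chernoff bound with small $s$ shows that each advantage falls below $\gamma$ with probability $e^{-\Omega(\lambda)}$. Since $\log M=o(\lambda)$, with probability $1-o(1)$ the true hypothesis is accepted after $v$ rounds if it is the continuation, and after $u$ rounds if it is new. Per packet, there are at most $r$ epochs of the first kind and one of the second.

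It remains to count the exceptional epochs. Along clean epochs that do not fail, the number of rounds that a packet has used at each of its ACKs is either at least $H$, or equal to $u+jv$, where $j$ counts its earlier lost ACKs. Its next $v$ segments are idle unless $j\ge N$. Such ACKs number at most $p^N/(1-p)$ per packet.

A postponed ACK in such a run of epochs requires at least $L/H-2$ earlier losses, which has probability $o(1)$. Failed epochs, unclean epochs, and the epochs that immediately follow them number $o(1)$ per packet. Charging $2H$ rounds to every exception gives
$$\ell_{\rm a}\le u+rv+2H\Big(\frac{p^N}{1-p}+o(1)\Big).$$
For $\delta\le1$, we have $H=O(N\lambda)$ with a constant that does not depend on $N$. Use (17), and let $\lambda\to\infty$, then $N\to\infty$, then $\delta\to0$. This gives $\limsup\ell_{\rm a}/\lambda\le\kappa$.

*Flagged codes.* Draw all segments from $P^\star$ and drop the continuation hypothesis. Apply the second acceptance step at $u=\lceil(1+2\delta)\lambda/A^\star\rceil$ and the third at $H=u+\lceil c\lambda\rceil$. After accepting a word, repeat the ACK until the flag announces a new packet. The same estimates give an error probability of at most $Me^{-\gamma}+M\epsilon^2+Hq=o(\epsilon)$ and a service time of at most $u+r+o(\lambda)$. Letting $\delta\to0$ completes the proof. ∎
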